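# Which structured total least-squares problems are tractable? A classification of all fixed linear block structures

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the *structured total least squares* (STLS) problem with many right-hand sides in its rank-constrained form: minimize $\sum_l\|E_l\|^2$ subject to $\operatorname{rank}(M+\sum_l S_l\otimes E_l)\le r$. The rational matrices $S_l$ are arbitrary but fixed, while $M$, its block size and $r$ are part of the input. For arbitrary data, the singular value decomposition solves the problem when the structure is that of the restricted TLS problem. When the data share the structure of the errors, it also solves orthogonal direct sums of possibly repeated real, complex and quaternion problems. We prove that these lists are complete. For every other structure, the problem is NP-hard to approximate within some constant factor, even if the rank bound is relaxed by that factor. Moreover, the limiting cost per copy of the replicated data $M\otimes I$ is then not computable. As an application, we show that the matrix-restricted TLS problem with an unbounded number of right-hand sides is NP-hard to approximate within some constant factor.

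*Keywords:* Structured total least squares; Restricted total least squares; Low-rank approximation; Hardness of approximation; Undecidability

## 1. Introduction

Suppose that both sides of a linear system $AX\approx B$ are observed with errors. Total least squares (TLS) [1,2] looks for the smallest correction of $M=(A,B)$ that makes the system consistent. It is customary to replace consistency by the requirement that the corrected matrix have rank at most $r$, the number of columns of $A$. The solution is then a truncated singular value decomposition (SVD).

In the *structured* TLS (STLS) problem [3], the blocks of the error may be absent, repeated, weighted or correlated. All of these possibilities are described by a list $S=(S_1,\dots,S_s)$ of real $p\times q$ matrices, not all zero, which we call a *structure*. For matrices $E_1,\dots,E_s$ of a common size, put $S(E)=\sum_l S_l\otimes E_l$ and $\|E\|^2=\sum_l\|E_l\|^2$. The problem is

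$$\operatorname{val}(M,r)=\inf_E\{\|E\|^2:\operatorname{rank}(M+S(E))\le r\}.\tag{1.1}$$

We consider two models for the data. In the *free model*, every matrix with $p\times q$ blocks of equal size is *admissible* as $M$. In the *structured model*, the admissible matrices are those of the form $M=S(Y)$.

Only a few structures are known to be solvable by the SVD. They include error-free columns [4], errors confined to a submatrix [5], and the *restricted TLS* problem of Van Huffel and Zha [6], which contains both. In the structured model, block circulant matrices can also be handled [7]. Beck [8] introduced the *matrix-restricted TLS* (MRTLS) problem, in which $A$ has errors $DEC$ and the right-hand side is entirely noisy. Although this is a small change from the restricted TLS problem, he doubted that any SVD-type method could solve it. One is led to ask whether further tractable structures remain to be found.

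The hardness results known to us do not decide this, because they encode a hard instance in the structure itself. Gillis and Glineur [9] proved that weighted rank-one approximation is NP-hard to inverse polynomial accuracy when the weights are part of the input. Razenshteyn, Song and Woodruff [10] obtained constant-factor hardness under an average-case assumption. They also gave approximation schemes when both $r$ and the rank of the weight matrix are bounded; see [11] for relaxed solutions. Hardness of other structured nearness problems is surveyed in [12], and that of general quadratic optimization over projections is proved in [13].

In this paper we classify every fixed rational structure, in both models (Theorem 2.1). The error covariance may be singular, and the errors of different blocks may be correlated or tied by arbitrary linear relations. Unless P = NP, the only tractable structures are the restricted ones and, in the structured model, the direct sums of which the block circulant case is the prototype. The same boundary separates computability from uncomputability for replicated data, and this statement needs no complexity assumption.

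Several tools come from quantum information theory. The second-order construction in Section 3 follows the idea of perturbation gadgets [14], used in [15] to classify fixed interactions. Obtaining matrix expansion from group expansion is a known device [16], as is the correspondence between covariances and completely positive maps [17]. The uncomputability result rests on MIP* = RE [18] and on the standard graph of a game [19].

Section 2 states the classification and treats the tractable cases. Section 3 encodes a graph in a quadratic problem over projections. Section 4 shows that every remaining structure contains such a problem. Section 5 completes the proof and applies it to the MRTLS problem.

*Notation:* The Frobenius and spectral norms are $\|\cdot\|$ and $\|\cdot\|_2$, and $\langle X,Y\rangle=\operatorname{tr}X^TY$. Projections are orthogonal. The number of singular values of $X$ exceeding $c$ is $\operatorname{rank}_cX$. Standard basis vectors are $\mathbf e_i$, and ";" stacks matrices vertically. The letter $\mathbb F$ stands for $\mathbb R$, $\mathbb C$ or the quaternions $\mathbb H$. The *real form* of a matrix over $\mathbb F$ is the matrix of the real linear map that it defines.

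## 2. The block STLS problem

### 2.1. The covariance of a structure

The *covariance* of $S$ is the quadratic form

$$\langle F,\Sigma F\rangle=\sum_l\langle S_l,F\rangle^2,\qquad F\in\mathbb R^{p\times q}.$$

The operator $\Sigma$ is invertible on the span of the $S_l$. For $F$ in this span, the least value of $\sum_lx_l^2$ subject to $\sum_lx_lS_l=F$ is $\langle F,\Sigma^{-1}F\rangle$. We call it the *cost* of $F$. The cost of a block correction is obtained by summing over the positions within a block. Hence (1.1) depends on $S$ only through its covariance.

In the structured model, the problem is also unchanged if all the $S_l$ are multiplied on the left and right by fixed invertible matrices, or if common zero rows and columns are added or deleted. Structures related by these operations and by equality of covariances are called *equivalent*.

### 2.2. Connection to the restricted TLS

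We say that $S$ is *restricted* if it has the covariance of $(D\mathbf e_i\mathbf e_j^TC)_{i,j}$ for some matrices $D,C$. In other words, $\Sigma$ is a single Kronecker product.

We say that $S$ is *split* if it is equivalent to a structure with general element and cost

$$\operatorname{diag}(I_{m_1}\otimes Z_1,\dots,I_{m_j}\otimes Z_j),\qquad \sum_i\|Z_i\|^2.\tag{2.1}$$

Here the $Z_i$ vary independently, and $Z_i$ is the real form of an arbitrary matrix of a fixed size over some $\mathbb F_i$.

Block diagonal corrections show that $\operatorname{val}(M\otimes I_a,ar)$ is subadditive in $a$. When $\operatorname{val}(M,r)$ is finite, we may therefore define the limiting cost per copy,

$$\operatorname{val}_\infty(M,r)=\lim_{a\to\infty}\frac{\operatorname{val}(M\otimes I_a,ar)}a=\inf_a\frac{\operatorname{val}(M\otimes I_a,ar)}a .$$

**Theorem 2.1.** *Fix a structure $S$ with rational entries and one of the two models.*

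(a) *Suppose that $S$ is restricted (free model) or split (structured model). Then (1.1) is solved by elimination and a bounded number of SVDs, hence to any accuracy in polynomial time. The value $\operatorname{val}_\infty$ is computable to any accuracy.*

(b) *In all other cases, the following hold for rational admissible data.*

1. *There is a constant $c>0$ such that, given $M$, $r$ and $\tau$, it is NP-hard to distinguish $\operatorname{val}(M,r)\le\tau$ from $\operatorname{val}(M,(1+c)r)>(1+c)\tau$.*
2. *No algorithm, given a feasible instance $(M,r)$ and $\varepsilon>0$, computes $\operatorname{val}_\infty(M,r)$ to within $\varepsilon$.*

**Remark 2.1.** The constant $c$ depends on $S$, and we do not estimate it. In our instances the number of right-hand sides is proportional to the size of $M$. No hardness is claimed for a single right-hand side.

**Remark 2.2.** Each individual value (1.1) is computable by quantifier elimination. Part (b) thus shows, unconditionally, that correcting copies of the data jointly can be cheaper than correcting them separately. It also shows that the number of copies needed to approach the limit has no computable bound. In particular, no formula that commutes with $M\mapsto M\otimes I$ can solve the problem.

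**Proof of Theorem 2.1(a).** The restricted case is known [5,6]; we recall the argument. After absorbing identity factors, the constraint is $\operatorname{rank}(M+DEC)\le r$. If $D$ lacks full row rank, a row operation produces an error-free row. If this row is zero, delete it. Otherwise restrict the other rows to its null space and lower $r$ by one. Treat columns likewise. The process ends with $D$ of full row rank and $C$ of full column rank, and the problem is infeasible if $r$ has become negative. Multiplication by $(DD^T)^{-1/2}$ and $(C^TC)^{-1/2}$ now gives an unstructured problem. The same steps show that $\operatorname{val}_\infty=\operatorname{val}$.

In the split case, compute one SVD for each summand of (2.1), and try the polynomially many ways of dividing the rank among the summands. With $a$ copies, each singular value may be retained in any fraction that is a multiple of $1/a$. Thus $\operatorname{val}_\infty$ is the value of a linear program in these fractions. □

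**Example.** The MRTLS structure has covariance

$$DD^T\otimes\operatorname{diag}(C^TC,0)+I\otimes\operatorname{diag}(0,1).$$

It is restricted only when $C=0$ or $DD^T$ is a multiple of $I$.

Circulant structures with equal weights are split, by the Fourier transform. Hankel and Toeplitz structures with $p,q\ge2$ are not split for any positive definite weighting. Indeed, the rank-one matrices $(t^{i+j-2})_{i,j}$, $t\in\mathbb R$, form a connected set that spans the Hankel matrices. In (2.1), such a set lies in a single real summand with $m_i=1$. The Hankel matrices would then fill $\mathbb R^{p\times q}$.

The structure of complex matrices is split. It ceases to be so if the real and imaginary errors have different positive variances, since the cost is then not proportional to the determinant of the $2\times2$ real form.

## 3. A quadratic problem over projections

### 3.1. Encoding a graph in ten matrices

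Take a graph with vertices $1,\dots,n$ and degrees at most $d$, where $d\ge1$. For projections $p_1,\dots,p_n\in\mathbb F^{a\times a}$, put

$$\theta(p)=\frac1{nd^2a}\operatorname{Re}\operatorname{tr}\Big(2\sum_{\text{edges }uv}p_up_v-\sum_up_u\Big).\tag{3.1}$$

Let $\theta_a(\mathbb F)\in[-1,0]$ be the minimum of $\theta(p)$. When $a=1$, the $p_u$ select a set of vertices, and removing a vertex with a selected neighbor lowers (3.1). Therefore

$$\theta_1(\mathbb F)=-\alpha/(nd^2),\tag{3.2}$$

where $\alpha$ is the independence number. We also have $\theta_{4a}(\mathbb R)\le\theta_a(\mathbb H)\le\theta_a(\mathbb C)\le\theta_a(\mathbb R)$, so $\theta_\infty=\inf_a\theta_a(\mathbb F)$ does not depend on $\mathbb F$.

Let $\ell\ge n$ be a prime, and put $m=\ell^2+\ell+1$ and $N=nma$. We define ten matrices on $\mathbb R^N=\mathbb R^n\otimes\mathbb R^m\otimes\mathbb R^a$. Each acts as the identity on the factors not mentioned.

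- $W_1=I$.
- $W_2,\dots,W_7$ permute the $m$ points of the projective plane modulo $\ell$ according to the six elementary matrices $I+\mathbf e_i\mathbf e_j^T$ of $SL_3(\mathbb Z)$.
- $W_8=\operatorname{diag}(Y,Y^2,\dots,Y^n)$ on $\mathbb R^n\otimes\mathbb R^m$, where $Y$ is a cyclic shift of order $m$.
- $W_9$ is the adjacency matrix divided by $d$.
- $W_{10}=\operatorname{diag}((\deg u-1)/d^2)$ on $\mathbb R^n$.

All have spectral norm at most one. A *pencil* is a matrix $\sum_j(C_j\otimes W_j+C_j'\otimes W_j^T)$ whose coefficients $C_j,C_j'$ do not depend on the graph, $\ell$ or $a$. An *offset* is a fixed linear combination of $1$, $d^{-2}$, $\|W_9\|^2/N$ and $\operatorname{tr}W_{10}/N$. Offsets are bounded and do not depend on $\ell$ or $a$.

On $\mathbb R^k\otimes\mathbb R^N$ we identify $W_j$ with $I_k\otimes W_j$. A matrix on this space is *local* if it is block diagonal with respect to the vertices and acts as the identity on $\mathbb R^m$. In this section we write $|X|=\|X\|/\sqrt N$.

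**Lemma 3.1.** *Let $X$ have order $kN$. Suppose that $\|X\|_2\le1$, that $|W_jX-XW_j|\le w$ for $j\le8$, and that $m\ge w^{-2}$. Then $|X-X'|=O(w)$ for some local $X'$, with a constant depending only on $k$.*

**Proof.** We use property (T) of $SL_3(\mathbb Z)$ [20]. It says that in every orthogonal representation, the distance from a vector to the fixed subspace is at most an absolute constant times its largest displacement by the six elementary matrices.

Apply this to conjugation by $W_2,\dots,W_7$. Then $X$ is within $O(w)$ of its average over the finite group that they generate. This group is doubly transitive on the projective plane. The average is therefore $X_1\otimes(I-\Pi)+X_2\otimes\Pi$, where $\Pi$ projects $\mathbb R^m$ onto the constants and $\|X_i\|_2\le1$. It is within $2\sqrt{k/m}$ of $X_1\otimes I_m$.

Finally, $\|Y^u-Y^v\|^2=2m$ for distinct vertices $u,v$. So the commutator of $W_8$ with $X_1\otimes I_m$ has $\sqrt2$ times the norm of the part of $X_1\otimes I_m$ that joins distinct vertices. Deleting this part gives $X'$. □

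### 3.2. Penalties

Let $\mathcal A$ be an algebra of real $k\times k$ matrices that contains $I$ and is closed under transposition. Put $\mathcal A_N=\mathcal A\otimes\mathbb R^{16\times16}\otimes\mathbb R^{N\times N}$. An element $X$ has $16\times16$ blocks $X_{ij}$, each an $N\times N$ matrix with entries in $\mathcal A$. Quadratic forms on $\mathcal A$ are extended to such blocks by summing over the entries.

A *penalty* is a function $g(X)=\sum_{i\le j}g_{ij}(X_{ij})$ of symmetric $X\in\mathcal A_N$. The $g_{ij}$ are positive semidefinite quadratic forms on $\mathcal A$, required to satisfy the following conditions for some subalgebra $\mathcal B$ containing $I$.

- **(P1)** $\mathcal B$ is closed under transposition, and its symmetric elements are multiples of $I$.
- **(P2)** Each $g_{ii}$ has null space $\mathcal B$, and $g_{ij}$ is positive definite for $i<j$.
- **(P3)** $g_{12}(bx)=g_{12}(xb)=g_{12}(x)$ for all orthogonal $b\in\mathcal B$.

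By (P1), every element of $\mathcal B$ is a multiple of an orthogonal matrix. Thus $\mathcal B$ is a copy of $\mathbb R$, $\mathbb C$ or $\mathbb H$, with transposition as conjugation.

**Lemma 3.2.** *Let $g$ be a penalty and $\delta>0$. There are a symmetric pencil $C\in\mathcal A_N$, an offset $t$ and constants $\kappa,\ell_0>0$ with the following property. For all graphs, all $a$ and all primes $\ell\ge\max(n,\ell_0)$, the function $f(P)=g(P)+\langle C,P\rangle$ satisfies*

(i) *$f(I_k\otimes P_0)\le N(t+\kappa(\theta_a(\mathbb R)+\delta))$ for some real projection $P_0$ of rank $8N$;*

(ii) *$f(P)\ge N(t+\kappa(\theta_a(\mathbb H)-\delta))$ for every projection $P\in\mathcal A_N$.*

**Proof.** Let $w>0$ be small and $\ell_0=1/w$. Implied constants depend only on $g$. Let $G$ be the symmetric matrix whose nonzero blocks on or above the diagonal are

$$G_{12}=wW_9,\qquad G_{1,8+j}=I,\qquad G_{2,8+j}=W_j\qquad(1\le j\le8).$$

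Put $\beta=g_{12}(I_k)/k$. For the symmetric involution $R=2P-I$, define

$$F(R)=g(R-w^2G)+\beta w^6\langle W_{10},R_{11}\rangle .$$

Since $g(I)=0$, this equals $4g(P)+4\langle C,P\rangle$ plus $N$ times an offset, for a symmetric pencil $C$. It suffices to prove the analogues of (i) and (ii) for $F$ with the bounds

$$\beta kw^6N\big(d^{-2}+2\theta_a(\mathbb F)+O(w)\big),\tag{3.3}$$

where $\mathbb F=\mathbb R$ and $\mathbb F=\mathbb H$, respectively.

Let $J$ be a local symmetric involution with entries in $\mathcal B$. At vertex $u$ it equals $2p_u-I$, for a projection $p_u\in\mathcal B^{a\times a}$. Put $\Gamma=(W_9+JW_9J)/2$. By (P3), $g_{12}(\Gamma)=\beta\|\Gamma\|^2$. The block of $\Gamma$ at an edge $uv$ is $(I+(2p_u-I)(2p_v-I))/(2d)$. Expanding gives

$$g_{12}(\Gamma)+\beta\langle W_{10},J\rangle=\beta kN\big(d^{-2}+2\theta(p)\big).\tag{3.4}$$

*Upper bound.* Take $J$ from an optimal real family $p$. Let $R^0$ be block diagonal, with eight blocks $J$ followed by eight blocks $-J$. Obtain $G'$ from $G$ by replacing $W_9$ with $W_9-\Gamma$. The matrix $J$ commutes with $W_1,\dots,W_8$ and anticommutes with $W_9-\Gamma$. Hence $(R^0+xG')^2=I+x^2G'^2$ for all real $x$. It follows that

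$$R=(R^0+w^2G')(I+w^4G'^2)^{-1/2}$$

is a real symmetric involution. Its trace is zero by continuity in $x$. In spectral norm, $R=R^0+w^2G'+O(w^4)$. Since $g(R^0)=0$, we get $g(R-w^2G)=w^6g_{12}(\Gamma)+O(w^7N)$. Now use (3.4).

*Lower bound.* We may assume $g(R-w^2G)=O(w^6N)$, since otherwise $F(R)$ exceeds (3.3). By (P2),

$$|R_{ij}-w^2G_{ij}|=O(w^3)\qquad(i\ne j),\tag{3.5}$$

and $R_{11}$ is within $O(w^3)$ of a matrix with entries in $\mathcal B$. For $l\notin\{i,j\}$,

$$|R_{il}R_{lj}|\le|R_{il}-w^2G_{il}|+w^2|R_{lj}|=O(w^3).$$

The equation $R^2=I$ therefore gives

$$|R_{11}^2-I|=O(w^3),\qquad |R_{ii}G_{ij}+G_{ij}R_{jj}|=O(w)\quad(i\ne j).$$

The blocks $(1,8+j)$ and $(2,8+j)$ yield $|R_{22}W_j-W_jR_{11}|=O(w)$ for $j\le8$. Taking $j=1$ shows that $|R_{22}-R_{11}|=O(w)$, so Lemma 3.1 applies to $R_{11}$.

The projections onto local matrices, onto matrices with entries in $\mathcal B$, and onto symmetric matrices commute. Thus $R_{11}$ is within $O(w)$ of a matrix $X$ with all three properties. It is also within $O(w^3)$ of the involution $\operatorname{sign}R_{11}$, where $\operatorname{sign}0=1$. By the Hoffman–Wielandt inequality, $X$ is within $O(w)$ of $J=\operatorname{sign}X$. This is a local symmetric involution with entries in $\mathcal B$, and

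$$|R_{11}-J|+|R_{22}-J|=O(w).$$

Block $(1,2)$ of $R^2=I$ can be written as

$$JR_{12}+R_{12}J=(J-R_{11})R_{12}+R_{12}(J-R_{22})-\sum_{l>2}R_{1l}R_{l2}.$$

By (3.5), every term on the right is a product $X_1X_2$ with $|X_1||X_2|=O(w^4)$. The bilinear form of $g_{12}$ satisfies

$$g_{12}(X_1X_2,X_3)=O(\|X_1\|\,\|X_2\|\,\|X_3\|_2),$$

because a fixed linear map on $\mathcal A$, applied entrywise, is bounded in spectral norm independently of $N$. By (P3), left and right multiplication by $J$ are self-adjoint for $g_{12}$. Since $J\Gamma J=\Gamma$, we obtain

$$g_{12}(R_{12},\Gamma)=\tfrac12g_{12}(JR_{12}+R_{12}J,J\Gamma)=O(w^4N),\qquad g_{12}(W_9,\Gamma)=g_{12}(\Gamma).$$

Consequently,

$$g_{12}(R_{12}-w^3W_9)\ge2g_{12}(w^3W_9-R_{12},w^3\Gamma)-g_{12}(w^3\Gamma)=w^6g_{12}(\Gamma)-O(w^7N).$$

Also $\langle W_{10},R_{11}-J\rangle=O(wN)$. Equation (3.4) gives (3.3). □

## 4. Reduction to the problem over projections

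We say that $S$ is *universal* in a given model if the following holds for every $\delta>0$. There are a pencil $M$ with admissible coefficients, an integer $r_0$, constants $\kappa,c>0$ and an offset $t$ such that, for all graphs, all $a$ and all primes $\ell\ge\max(n,1/c)$,

$$\operatorname{val}(M,r_0N)\le N\big(t+\kappa(\theta_a(\mathbb R)+\delta)\big),\tag{4.1}$$

$$\operatorname{rank}_c(M+S(E))\le(r_0+c)N\ \Longrightarrow\ \|E\|^2\ge N\big(t+\kappa(\theta_a(\mathbb H)-\delta)\big).\tag{4.2}$$

In proving (4.2) we may always assume $\|E\|^2=O(N)$. Multiplication by fixed matrices increases singular values by at most a fixed factor. So, in the structured model, universality is preserved by equivalence.

**Theorem 4.1.** *A structure that is not restricted is universal in the free model. A structure that is not split is universal in the structured model.*

The proof occupies the rest of this section.

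### 4.1. Compressing a structure

**Lemma 4.1.** *For $K,\delta>0$ there are $\eta,T>0$ such that the following hold whenever $\|B\|^2\le KN$.*

(i) *For all $D_1,D_2$ of compatible sizes,*

$$\operatorname{rank}_\eta\begin{pmatrix}B&D_1\\D_2&0\end{pmatrix}\ge\operatorname{rank}_\delta D_1+\operatorname{rank}_\delta D_2-\delta N.$$

(ii) *If $L$ is square with all singular values at least $T$, and $B$ is partitioned as shown, then*

$$\operatorname{rank}_\eta\begin{pmatrix}L+B_{11}&B_{12}\\B_{21}&B_{22}\end{pmatrix}\ge\operatorname{rank}L+\operatorname{rank}_\delta B_{22}-\delta N.$$

**Proof.** At most $\delta N/2$ singular values of $B$ exceed $\tau=(2K/\delta)^{1/2}$. Removing them changes each side by at most $\delta N/2$. It thus suffices to treat $\|B\|_2\le\tau$, without the term $\delta N$.

Restrict to the singular vectors of $D_1,D_2$, or of $B_{22}$, whose singular values exceed $\delta$. This gives a square matrix. In (i), its inverse has spectral norm at most $1/\delta+\tau/\delta^2$. In (ii), take $T=1+\tau+\tau^2/\delta$. The Schur complement of $B_{22}$ then has singular values at least one, so the inverse is again bounded in terms of $\tau$ and $\delta$. □

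Let the matrices $U_i$ have $p$ rows and the matrices $V_j$ have $q$ rows. We call $S'=(U_i^TS_lV_j)_{l,i,j}$ a *compression* of $S$. With $U=\sum_iU_i\otimes\mathbf e_i$ and $V=\sum_jV_j\otimes\mathbf e_j$, we have

$$(U\otimes I)^TS(E)(V\otimes I)=S'(E'),\tag{4.3}$$

where $E'$ lists the blocks of the $E_l$. The next lemma shows that suitable data force a structure to behave like its compression.

**Lemma 4.2.** *Suppose that the range of $U$ is the left null space of an admissible matrix $L_1$, and that the range of $V$ is the null space of an admissible matrix $L_2$. In the free model, suppose also that $U$ and $V$ are injective. If $S'$ is universal, then so is $S$.*

**Proof.** Let $M',r_0,c$ be as in (4.1) and (4.2) for $S'$. There is an admissible pencil $M_0$ with $(U\otimes I)^TM_0(V\otimes I)=M'$. This follows from (4.3) in the structured model and from injectivity in the free model. Put

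$$M=\begin{pmatrix}TL_1\otimes I_N&M_0\\0&TL_2\otimes I_N\end{pmatrix},\tag{4.4}$$

where the partition is made inside each of the $p\times q$ blocks. Then $M$ is admissible. Let $r_1=r_0+\operatorname{rank}L_1+\operatorname{rank}L_2$.

For a correction confined to the position of $M_0$, elimination gives

$$\operatorname{rank}(M+S(E))=(r_1-r_0)N+\operatorname{rank}(M'+S'(E')).$$

This proves (4.1) with $r_1$ in place of $r_0$.

For a general $E$ with $\|E\|^2=O(N)$, let $E'$ be its part in the position of $M_0$. Restrict $M+S(E)$ on the left to the range of $\operatorname{diag}(L_1,L_2)$ and the columns of $(U;0)$. Restrict it on the right to the row space of $\operatorname{diag}(L_1,L_2)$ and the columns of $(0;V)$. The result has the form of Lemma 4.1(ii), with $B_{22}=M'+S'(E')$ and with $\|B\|^2=O(N)$ independently of $T$.

Apply that lemma with $\delta=c/2$. For a large constant $T$ and a small $c'>0$, the inequality $\operatorname{rank}_{c'}(M+S(E))\le(r_1+c')N$ implies $\operatorname{rank}_c(M'+S'(E'))\le(r_0+c)N$. Since $\|E\|\ge\|E'\|$, (4.2) follows. □

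In the free model, every subspace is the null space of an admissible matrix. In the structured model, we obtain null spaces from an algebra. Passing to an equivalent structure, assume that the $S_l$ have no common left or right null vector, and put

$$\mathcal E=\{(G,H)\in\mathbb R^{p\times p}\times\mathbb R^{q\times q}:GS_l=S_lH\text{ for all }l\}.$$

This algebra acts faithfully on $\mathbb R^p$ through $G$ and on $\mathbb R^q$ through $H$. The $S_l$ are module maps. We use the standard structure theory of finite-dimensional algebras [21].

**Lemma 4.3.** *Let $\mathcal W$ be a finite-dimensional projective $\mathcal E$-module, and let the $V_j$ be a basis of the module maps $\mathcal W\to\mathbb R^q$. Then the range of $V$ is the null space of a matrix $S(X)$.*

**Proof.** Take a basis of the linear relations $\sum_{l,j}x_{lj}S_lV_j=0$. For each relation, give $X_l$ the row $(x_{lj})_j$. Then $S(X)V=0$.

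Conversely, let $v=\sum_jv_j\otimes\mathbf e_j$ be a null vector of $S(X)$. Define a linear map $\phi$ on the module maps $K:\mathcal W\to\mathbb R^q$ by $\phi(V_j)=v_j$. Since $v$ satisfies all the relations, $\psi(S_lK)=S_l\phi(K)$ defines a linear map on the span of the $S_lK$.

By projectivity, there are $w_i\in\mathcal W$ and module maps $\lambda_i:\mathcal W\to\mathcal E$ with $w=\sum_i\lambda_i(w)w_i$ for all $w$. For a vector $y$, write $\lambda_iy$ for the module map $w\mapsto\lambda_i(w)y$. Set

$$H_iy=\phi(\lambda_iy)\quad(y\in\mathbb R^q),\qquad G_iz=\psi(\lambda_iz)\quad(z\in\mathbb R^p).$$

The second definition makes sense because the ranges of the $S_l$ span $\mathbb R^p$. We have $G_iS_l=S_lH_i$, so $\xi_i=(G_i,H_i)\in\mathcal E$. Since $V_j$ is the sum of the maps $w\mapsto\lambda_i(w)V_jw_i$, we conclude that $v_j=\sum_i\xi_iV_jw_i=V_j\sum_i\xi_iw_i$. □

Applied to the transposed structure, the lemma gives the corresponding statement for left null spaces.

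### 4.2. The free model and the semisimple case

We treat two cases together. In the structured model, assume that $\mathcal E$ is semisimple. In the free model, let $\mathcal E=\mathbb R$, acting by scalars.

In both cases $\mathcal E=\prod_i\mathbb F_i^{m_i\times m_i}$. Every module is projective and is a direct sum of copies of the $\mathbb F_i^{m_i}$. In the structured model, pass to an equivalent structure for which $\mathbb R^p$ and $\mathbb R^q$ have this form. Conjugate transposition in $\mathcal E$ then acts as transposition on all the modules used below. Let $\rho_{\mathcal V}(x)$ be the matrix by which $x$ acts on $\mathcal V$. We write $\rho_p,\rho_q$ for $\mathcal V=\mathbb R^p,\mathbb R^q$.

*Step 1: Covariances as linear maps.* Let $\mathcal L$ be the class of linear combinations of maps $X\mapsto KXK^T$, where $K:\mathcal V\to\mathcal W$ is a module map. It is closed under composition and adjoints, and its members commute with transposition. The map and the quadratic form on module maps

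$$X\mapsto\sum_jc_jK_jXK_j^T,\qquad F\mapsto\sum_jc_j\langle K_j,F\rangle^2$$

determine each other, since both are rearrangements of the tensor $\sum_jc_jK_j\otimes K_j$. If the form is positive definite, we can take all $c_j=1$ and the $K_j$ to be a basis. The covariance of $S$ corresponds to $\sigma(X)=\sum_lS_lXS_l^T$.

Give the $i$th factor of $\mathcal E$ the inner product equal to $m_i$ times the Frobenius product of real forms. Then

$$\text{the form }\|F\|^2\text{ corresponds to the map }\rho_{\mathcal W}\rho_{\mathcal V}^*.\tag{4.5}$$

To see this, first let $\mathcal V=\mathcal W=\mathbb F_i^{m_i}$. Right multiplications by the standard units of $\mathbb F_i$, divided by $(m_i\dim\mathbb F_i)^{1/2}$, form an orthonormal basis of the module maps. The associated map is $1/m_i$ times the projection onto their commutant $\rho_{\mathcal V}(\mathcal E)$, and this is $\rho_{\mathcal V}\rho_{\mathcal V}^*$. The general case follows by summing over pairs of simple summands.

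*Step 2: Removing the tractable part.* Put $D_p=\sigma(I)^{1/2}$ and $D_q=\sigma^*(I)^{1/2}$. These are module maps, and

$$\sigma\rho_q(x)=D_p\rho_p(x)D_p,\qquad\sigma^*\rho_p(x)=D_q\rho_q(x)D_q.\tag{4.6}$$

Thus $\rho_p^*\sigma\rho_q$ is multiplication by the central element $\rho_p^*(D_p^2)$, which is a positive number on each factor of $\mathcal E$. Rescaling $S$ on each factor, we may assume that $\rho_p^*\sigma\rho_q$ is the identity. Define

$$\pi_p=\mathrm{id}-\sigma\rho_q\rho_p^*,\qquad\pi_q=\mathrm{id}-\rho_q\rho_p^*\sigma,\qquad\sigma_1=\pi_p\sigma=\sigma\pi_q .$$

These maps belong to $\mathcal L$ and satisfy

$$\sigma_1\rho_q=0,\qquad\rho_p^*\sigma_1=0,\qquad\sigma_1\pi_q=\sigma_1.\tag{4.7}$$

Suppose that $\sigma_1=0$. By (4.5) and (4.6), $S$ then has the covariance of $(D_pK_jD_q)_j$, where the $K_j$ are an orthonormal basis of the module maps $\mathbb R^q\to\mathbb R^p$. In the free model, this says that $S$ is restricted. In the structured model, $D_p$ and $D_q$ are invertible and the module maps have the form (2.1), so $S$ is split. We may therefore assume $\sigma_1\ne0$.

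*Step 3: The compression.* The nonzero positive semidefinite map $\sigma_1^*\sigma_1$ commutes with transposition. It can thus be written as $X\mapsto\sum_\nu\langle H_\nu,X\rangle H_\nu$, with each $H_\nu$ symmetric or skew-symmetric.

The space $\mathbb R^q$ is an orthogonal sum of minimal subspaces invariant under $\mathcal E$ and all the $H_\nu$. Choose one, $\mathcal W_0$, on which some $H_\nu$ is nonzero. Let $k=\dim\mathcal W_0$, let $K_0$ be its isometric inclusion, and let $\mathcal A$ be the algebra of module maps of $\mathcal W_0$. Put $\mathcal W=\mathcal W_0\otimes\mathbb R^{16}$ and

$$\Theta(X)=K_0^TXK_0\otimes\operatorname{diag}(1,2,\dots,16).$$

Then $\Theta\in\mathcal L$. By (4.5), for small $\gamma>0$ the maps

$$\Phi=\rho_{\mathcal W}\rho_p^*+\sqrt\gamma\,\Theta\sigma_1^*\pi_p,\qquad\Psi=\rho_q\rho_{\mathcal W}^*+\sqrt\gamma\,\pi_q\Theta^*$$

have positive definite forms. Hence $\Phi(X)=\sum_iU_i^TXU_i$ and $\Psi(X)=\sum_jV_jXV_j^T$, where the $U_i$ and the $V_j$ are bases of the module maps from $\mathcal W$ to $\mathbb R^p$ and $\mathbb R^q$. The hypotheses of Lemma 4.2 on $U,V$ hold: directly in the free model, and by Lemma 4.3 in the structured model.

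The compression $S'$ corresponds to $\Phi\sigma\Psi$. By (4.7),

$$\Phi\sigma\Psi=\rho_{\mathcal W}\rho_{\mathcal W}^*+\gamma\,\Theta\sigma_1^*\sigma_1\Theta^* .$$

For small $\gamma$, the corrections allowed by $S'$ are therefore all $F\in\mathcal A_N$. Their cost is $\langle F,(I+\gamma\Delta)^{-1}F\rangle$, where

$$\langle F,\Delta F\rangle=\sum_\nu\langle F,\widehat H_\nu F\widehat H_\nu^T\rangle,\qquad\widehat H_\nu=\Theta(H_\nu)\otimes I_N .$$

It remains to show that (4.1) and (4.2) hold for $S'$ when $\gamma$ is small in terms of $\delta$. The proof of Lemma 4.2 transfers them to $S$ for each $\delta$ separately.

*Step 4: The penalty.* Let $g(X)=\frac12\sum_\nu\|\widehat H_\nu X-X\widehat H_\nu\|^2$, and regard $H_\nu$ as acting on $\mathcal W_0$. Up to a factor $1/2$ when $i=j$,

$$g_{ij}(x)=\sum_\nu\|iH_\nu x-jxH_\nu\|^2 .$$

Let $\mathcal B$ consist of the elements of $\mathcal A$ that commute with all $H_\nu$. Then (P3) is immediate, and (P1) follows from the minimality of $\mathcal W_0$. Suppose that $g_{ij}(x)=0$ with $x\ne0$. The null space of $x$ is invariant, so $x$ is invertible and $iH_\nu$ is similar to $jH_\nu$. Since some $H_\nu$ is a nonzero normal matrix, $i=j$. This proves (P2).

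Take $f$ from Lemma 3.2. For a projection $P$, we have $g(P)=\sum_\nu\langle\widehat H_\nu^T\widehat H_\nu,P\rangle-\langle P,\Delta P\rangle$. So there is a symmetric pencil $C'\in\mathcal A_N$ with

$$f(P)=\langle C',P\rangle-\langle P,\Delta P\rangle\qquad\text{for all projections }P\in\mathcal A_N .$$

*Step 5: The data.* Put $M=I+\gamma C'/2$, $r_0=8k$ and $c=\gamma^2$. Implied constants are independent of $\gamma$. For $P$ as in Lemma 3.2(i), the correction $F=-MP$ leaves rank at most $8kN$. Its cost is

$$8kN+\gamma f(P)+O(\gamma^2N).\tag{4.8}$$

Conversely, suppose that $\|F\|^2=O(N)$ and $\operatorname{rank}_c(M+F)\le(8k+c)N$. Let $P\in\mathcal A_N$ be the spectral projection of $(M+F)^T(M+F)$ for the interval $[0,c^2]$. Then $\operatorname{tr}P\ge(8k-c)N$ and $\|(M+F)P\|=O(\gamma^2\sqrt N)$. With $F_1=F(I-P)$,

$$\|F\|^2=\operatorname{tr}P+\gamma\langle C',P\rangle+\|F_1\|^2+O(\gamma^2N),$$

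$$\langle F,\Delta F\rangle=\langle P,\Delta P\rangle+O(\sqrt N\|F_1\|+\gamma N).$$

Now $(I+\gamma\Delta)^{-1}\succeq I-\gamma\Delta$, and $\|F_1\|^2-O(\gamma\sqrt N\|F_1\|)\ge-O(\gamma^2N)$. The cost of $F$ is thus bounded below by an expression of the form (4.8). For $\gamma$ small compared with $\kappa\delta$, Lemma 3.2 gives (4.1) and (4.2) with $2\delta$ in place of $\delta$. This proves Theorem 4.1 in both cases.

### 4.3. The case of a nonzero radical

There remains the structured model when $\mathcal E$ has a radical $\mathcal N\ne0$. An example is the structure $\left(\begin{smallmatrix}x&y\\0&x\end{smallmatrix}\right)$. Here the penalty will come from the data rather than from the covariance.

*Step 1: Compressing to the algebra.* Apply Lemma 4.3 on both sides with the free module $\mathcal E$. Thus $V_j(y)=y\mathbf e_j$ and $U_i(x)=x^T\mathbf e_i$. The matrices of the compression are the bilinear forms

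$$(x,y)\mapsto\mathbf e_i^T(xy)S_l\mathbf e_j\qquad\text{on }\mathcal E\times\mathcal E .$$

The action on $\mathbb R^p$ is faithful and the vectors $S_l\mathbf e_j$ span $\mathbb R^p$. So these forms span all linear functionals of $xy$. For a suitable inner product on $\mathcal E$, the compression therefore has general element

$$(x,y)\mapsto\langle z,xy\rangle,\qquad z\in\mathcal E,\quad\text{with cost }\|z\|^2.\tag{4.9}$$

By Lemma 4.2, it suffices to prove that (4.9) is universal.

For this structure, every left submodule of $\mathcal E^j$ is the null space of an admissible matrix. Indeed, take as block rows a basis of its orthogonal complement. Likewise, every right submodule is a left null space.

*Step 2: A second compression.* Since $\mathcal N$ is nilpotent, there is $\mu\in\mathcal E$ with $\mathcal N\mu\ne0$ and $\mathcal N^2\mu=0$. Choose primitive idempotents $e_1,e_2$ such that $\mathcal H=e_1\mathcal Ne_2$ satisfies $\mathcal H\mu\ne0$. By Wedderburn's principal theorem,

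$$e_i\mathcal Ee_i=\mathbb F_i\oplus e_i\mathcal Ne_i$$

for a division subalgebra $\mathbb F_i$. Write $[\,\cdot\,]$ for the component in $\mathbb F_i$, and give $\mathbb F_i$ its usual norm.

Give $\mathcal H$ an inner product invariant under multiplication by elements of modulus one, from $\mathbb F_1$ on the left and from $\mathbb F_2$ on the right. Scale it so that right multiplication by $\mu$, as a map $\mathcal H\to\mathcal E$, has norm one. Let the unit vector $h$ attain this norm. The adjoint map $z\mapsto\widehat z$ is then a contraction that sends $h\mu$ to $h$.

Let $(h_j)$ be an orthonormal basis of $\mathcal H$, and put $\lambda^2=\sum_j\|h_j\mu\|^2$. Compress (4.9) by

$$U(x,x')=\big(x,(h_jx'/\lambda)_j\big),\qquad x\in e_1\mathcal E,\ x'\in e_2\mathcal E,$$

$$V(y,y')=\big(y\mu,(y'h_j\mu/\lambda)_j\big),\qquad y\in\mathcal Ee_2,\ y'\in\mathcal Ee_1 .$$

The ranges are submodules, so Lemma 4.2 applies. The number $\lambda$ does not depend on the orthonormal basis. Hence $\xi\mapsto(\xi h_j\mu/\lambda)_j$ is an isometry on $\mathbb F_1$, and $\xi\mapsto(h_j\xi\mu/\lambda)_j$ is an isometry on $\mathbb F_2$. Using $\mathcal N^2\mu=0$, we find that the block matrices of the compression are the forms

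$$\langle Z_0,xy\mu\rangle+\langle Z_1,[xy']\rangle+\langle Z_2,[x'y]\rangle,\tag{4.10}$$

with cost $\|Z_0\|^2+\|Z_1\|^2+\|Z_2\|^2$. Here $x,x'$ are columns and $y,y'$ are rows. The matrices $Z_0,Z_1,Z_2$ are arbitrary, with entries in $\mathcal E,\mathbb F_1,\mathbb F_2$, respectively. We take them of order $16N$.

Let $\mathbb F_i^{m_i\times m_i}$ be the factor of $\mathcal E/\mathcal N$ containing the class of $e_i$, and put $\omega_i=m_i\dim\mathbb F_i$. Both $e_i\mathcal E/e_i\mathcal N$ and $\mathcal Ee_i/\mathcal Ne_i$ have dimension $\omega_i$. In fixed coordinates, and apart from zero rows and columns, the term of (4.10) containing $Z_i$ consists of $m_i$ copies of the real form of $Z_i$, for $i=1,2$. Accordingly, realize $\mathcal A=\mathbb F_1\times\mathbb F_2$ by real matrices of order $k=\omega_1+\omega_2$, with $\mathbb F_i$ repeated $m_i$ times.

*Step 3: The penalty.* Put $\Lambda=\operatorname{diag}(1,\dots,16)\otimes I_N$ and $X=\Lambda h$, a matrix with entries in $\mathcal H$. For symmetric $P=(P_1,P_2)\in\mathcal A_N$, let $g(P)=\frac12\|P_1X-XP_2\|^2$. Then

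$$g_{ii}(\xi,\zeta)=\tfrac12i^2\|\xi h-h\zeta\|^2,$$

$$g_{ij}(\xi,\zeta)=\tfrac12\|j\xi h-ih\zeta\|^2+\tfrac12\|i\bar\xi h-jh\bar\zeta\|^2\qquad(i<j).$$

If the latter vanishes, then $j|\xi|=i|\zeta|$ and $i|\xi|=j|\zeta|$, so $\xi=\zeta=0$. Thus (P2) holds with the subalgebra $\mathcal B=\{(\xi,\zeta):\xi h=h\zeta\}$. In $\mathcal B$ we have $|\xi|=|\zeta|$, so $\mathcal B$ is closed under conjugation. Real pairs in $\mathcal B$ have $\xi=\zeta$. This gives (P1), and (P3) follows by substitution.

For a projection $P$, the map $\Pi_P(Z)=Z-(I-P_1)Z(I-P_2)$ is a projection on matrices with entries in $\mathcal H$. It satisfies

$$\|\Pi_PX\|^2=g(P)+\tfrac12\langle P_1X,X\rangle+\tfrac12\langle XP_2,X\rangle .$$

On projections, the function of Lemma 3.2 can therefore be written as $f(P)=\|\Pi_PX\|^2+\langle C',P\rangle$, with a symmetric pencil $C'\in\mathcal A_N$.

*Step 4: The data.* Write $I+\gamma C'/2=(Y_1,Y_2)$. Take $r_0=8k$, and take as data the parameters

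$$\big(\sqrt\gamma\,\Lambda h\mu,\ \sqrt{\omega_1}\,Y_1,\ \sqrt{\omega_2}\,Y_2\big).$$

For every projection $P$,

$$\omega_1\|P_1Y_1\|^2+\omega_2\|Y_2P_2\|^2+\gamma\|\Pi_PX\|^2=\operatorname{tr}P+\gamma f(P)+O(\gamma^2N).\tag{4.11}$$

For the upper bound, let $P_0$ be as in Lemma 3.2(i) and put $Q=I-P_0$. Correct the parameters to

$$\big(\sqrt\gamma\,Q\Lambda Q\,h\mu,\ \sqrt{\omega_1}\,QY_1,\ \sqrt{\omega_2}\,Y_2Q\big).$$

The cost is (4.11) with $P=(P_0,P_0)$. The corrected form (4.10) vanishes whenever $Qx$ and $yQ$ have entries in $\mathcal N$. These conditions have codimensions $8\omega_1N$ and $8\omega_2N$. Hence the rank is at most $8kN$.

For the lower bound, let $Z_0,Z_1,Z_2$ be corrected parameters of norm $O(\sqrt N)$. Suppose that (4.10) has $\operatorname{rank}_c$ at most $(8k+c)N$. Define $Z_{1j}$ over $\mathbb F_1$ and $Z_{2j}$ over $\mathbb F_2$, entry by entry, by

$$\langle Z_{1j},\xi\rangle=\langle\widehat Z_0,\xi h_j\rangle,\qquad\langle Z_{2j},\zeta\rangle=\langle\widehat Z_0,h_j\zeta\rangle .$$

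The map $\widehat Z_0\mapsto(Z_{1j})_j$ is injective and commutes with left multiplication by $\mathbb F_1$. The map $\widehat Z_0\mapsto(Z_{2j})_j$ is injective and commutes with right multiplication by $\mathbb F_2$.

Substitute $y=\sum_jy_jh_j$ in (4.10), where $y_j$ has entries in $\mathcal Ee_1$. The form becomes $m_1$ copies of $D_1=(Z_1,Z_{11},Z_{12},\dots)$. Substitute instead $x=\sum_jh_jx_j$, where $x_j$ has entries in $e_2\mathcal E$. The form becomes $m_2$ copies of $D_2=(Z_2;Z_{21};Z_{22};\dots)$. Under both substitutions together, it vanishes.

We are thus in the situation of Lemma 4.1(i). For $c$ sufficiently small in terms of $\gamma$, it gives

$$\omega_1\operatorname{rank}_{\gamma^2}D_1+\omega_2\operatorname{rank}_{\gamma^2}D_2\le(8k+2\gamma^2)N,$$

with singular values counted over $\mathbb F_i$. Let $P_1,P_2$ be the spectral projections of $D_1D_1^*$ and $D_2^*D_2$ for $[0,\gamma^4]$. Then $P=(P_1,P_2)$ has $\operatorname{tr}P\ge(8k-2\gamma^2)N$. The matrices $P_1Z_1$, $Z_2P_2$, $P_1\widehat Z_0$ and $\widehat Z_0P_2$ have norm $O(\gamma^2\sqrt N)$, and hence so does $\Pi_P\widehat Z_0$. The cost of the correction is at least

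$$\|P_1(Z_1-\sqrt{\omega_1}Y_1)\|^2+\|(Z_2-\sqrt{\omega_2}Y_2)P_2\|^2+\|\Pi_P(\widehat Z_0-\sqrt\gamma X)\|^2 .$$

By (4.11), this is at least $8kN+\gamma f(P)-O(\gamma^2N)$. For small $\gamma$, Lemma 3.2 gives universality as before. The proof of Theorem 4.1 is complete. □

## 5. Hardness and uncomputability

### 5.1. Rational data

For rational $S$, the pencil in (4.1) and (4.2) can be taken rational, at the price of an arbitrarily small increase in $\delta$.

In the structured model, round the coefficients of $Y$ in $M=S(Y)$ to accuracy $\eta$. The change can be absorbed in $E$, and it alters $\|E\|$ by $O(\eta\sqrt N)$.

In the free model, the compression in Section 4.2 has a positive definite covariance on all matrices. Rounding $U$ and $V$ therefore changes its costs by a factor arbitrarily close to one, and its data can be rounded as before. Then $L_1$, $L_2$, $M_0$ and $T$ in (4.4) can be chosen rational.

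The construction is also effective in $\delta$. The algebraic facts used above hold over the real algebraic numbers, so the finitely many objects that depend on $S$ alone may be taken algebraic. All other objects are obtained by linear algebra and square roots. The parameters are chosen from explicit bounds on norms and least nonzero singular values.

### 5.2. Proof of Theorem 2.1(b)

*NP-hardness.* There is a constant $c_0>0$ for which the following problem is NP-hard [22]. Given a graph with degrees at most three and a number $\alpha_0$, distinguish $\alpha\ge\alpha_0$ from $\alpha\le\alpha_0-c_0n$.

Apply Theorem 4.1 with $d=3$, $a=1$, $\delta=c_0/27$ and the least permitted prime $\ell$. The matrix $M$ is constructed in polynomial time. By (3.2), the bound (4.2) in the second case exceeds the bound (4.1) in the first by at least $\kappa\delta N$. Both bounds are $O(N)$, and $r=r_0N$. Since $\operatorname{rank}_c\le\operatorname{rank}$, statement 1 follows after decreasing $c$.

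*Uncomputability.* We use the theorem MIP* = RE [18], in its synchronous form; see [23] for the passage to traces. From a Turing machine one can compute a finite two-player game, with common question and answer sets, that has the following properties. Call two question–answer pairs *losing* if the questions are asked together with positive probability and the answers are rejected.

- If the machine halts, there are finite-dimensional projective measurements $(p_{x,i})_i$, one for each question $x$, such that $\operatorname{tr}(p_up_v)=0$ for all losing $u,v$.
- Otherwise, every finite-dimensional entangled strategy wins with probability at most $1/2$.

Form a graph on the question–answer pairs that do not lose against themselves. Join two distinct pairs if they lose in either order or have the same question. Let $n_0$ be the number of questions. For projections of order $a$, put $B_x=\sum_ip_{x,i}$. Then

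$$n_0+nd^2\theta(p)=\frac1a\sum_x\|B_x-I\|^2+\frac2a{\sum}'\operatorname{tr}(p_up_v),\tag{5.1}$$

where the last sum runs over edges with different questions. All terms on the right are nonnegative. If the machine halts, then $n_0+nd^2\theta_\infty=0$.

Conversely, suppose that (5.1) tends to zero along a sequence of real families. Then $\operatorname{tr}(B_x^2-B_x)/a\to0$, so $\operatorname{tr}(p_up_v)/a\to0$ on every edge. Replace $p_{x,i}$ by $B_x^{-1/2}p_{x,i}B_x^{-1/2}$, inverting on the range, and assign the null space of $B_x$ to one answer. This produces a measurement. Each operator changes by at most $3\|B_x-I\|$, because $p_{x,i}\preceq B_x$ gives

$$\|B_x^{-1/2}p_{x,i}\|_2\le1,\qquad\|B_x^{-1/2}p_{x,i}-p_{x,i}\|\le\|B_x^{1/2}-I\|\le\|B_x-I\|.$$

On a maximally entangled state, these measurements win with probability tending to one. So the machine halts.

We have shown that the machine fails to halt exactly when $n_0+nd^2\theta_\infty>0$. Now let $M$ be the pencil of Theorem 4.1 evaluated at $a=1$. Its value for general $a$ is $M\otimes I_a$. Taking infima over $a$ in (4.1) and (4.2) gives

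$$\Big|\frac{\operatorname{val}_\infty(M,r_0nm)}{nm}-t-\kappa\theta_\infty\Big|\le\kappa\delta .$$

By Section 5.1, an algorithm for $\operatorname{val}_\infty$ would compute $\theta_\infty$ to any accuracy. We could then enumerate the machines that do not halt, which is impossible. □

### 5.3. The horizontal mixed LS–TLS problem

The basic example of the MRTLS problem in [8] has some error-free rows in $A$. With a matrix right-hand side, it reads

$$\inf_{E_1,E_2,E_3,X}\Big\{\sum_{l=1}^3\|E_l\|^2:\ (A_1+E_1)X=B_1+E_2,\ \ A_2X=B_2+E_3\Big\}.\tag{5.2}$$

We show that hardness holds for this equation form as well as for the rank form.

**Corollary 5.1.** *When all dimensions are part of the input, it is NP-hard to approximate the value of (5.2) within some constant factor greater than one.*

**Proof.** The structure consists of the $2\times2$ matrices with zero $(2,1)$ entry. It is not restricted, so Theorem 2.1(b) applies in the free model.

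Consider the instances (4.4). The $U_i$ and the $V_j$ are bases of all linear maps $\mathcal W\to\mathbb R^2$. We may take $L_1,L_2$ square, of order $4\dim\mathcal W$ and rank $3\dim\mathcal W$. No nonzero vector in the range of $U$ or $V$ is supported on one of the two blocks. So the second block row of $L_1$ has independent rows, and the first block column of $L_2$ has independent columns. After permuting the columns of $L_1$ and the rows of $L_2$, both have invertible $(2,1)$ blocks. The error-free block $M_{21}$ of (4.4) is then invertible, and its order $n_1$ is less than $r$.

Put $A_i=(M_{i1},0)$, with $r-n_1$ zero columns, and $B_i=M_{i2}$. A feasible point of (5.2) gives a corrected augmented matrix of rank at most $r$. Deleting the added columns shows that (5.2) is at least $\operatorname{val}(M,r)$.

Conversely, let $(K_{ij})$ be a corrected matrix of rank at most $r$, so that $K_{21}=M_{21}$. Its Schur complement factors as $K_{12}-K_{11}M_{21}^{-1}K_{22}=FG$, where $F$ has $r-n_1$ columns. For every $\eta>0$,

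$$\begin{pmatrix}K_{11}&\eta F\\M_{21}&0\end{pmatrix}\begin{pmatrix}M_{21}^{-1}K_{22}\\G/\eta\end{pmatrix}=\begin{pmatrix}K_{12}\\K_{22}\end{pmatrix}.$$

Letting $\eta\to0$ shows that (5.2) equals $\operatorname{val}(M,r)$. □
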